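# Thompson Sampling Without Commitment: On the Optimality and Regret of Resampling at Every Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The most direct form of Thompson sampling for reinforcement learning draws a fresh environment from the posterior at every step and takes that environment's optimal action. This policy is also known as the Bayesian control rule. Leike, Lattimore, Orseau and Hutter (UAI 2016) conjectured that, for suitable discount functions, its value converges almost surely to the optimal value in general environments. We prove the conjecture and identify the exact condition: convergence holds in every countable class if and only if the effective horizon is bounded. The guarantee extends to learned approximations of the rule.

We then determine the rate. With discount factor $\gamma$ and $N$ environments, the worst-case Bayesian regret over $T$ rounds has exact order
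$$NT\exp\Big(-2\sqrt{\ln(1/\gamma)\ln T}\Big)$$
as $T\to\infty$. On one fixed pair of environments, the regret grows faster than $T^{1-c}$ for every $c>0$. Finally, for $n$ episodes of a tabular MDP with horizon $H\ge3$, the worst-case Bayesian regret over all priors grows as $n^{1-1/H}$, up to logarithmic factors. Resampling at every step therefore changes the exponent of the regret, already at horizon three.

## 1 Introduction

Thompson sampling turns a posterior distribution into a decision rule: draw a model and act as if it were true. In a bandit problem, a new model is drawn for each decision. In reinforcement learning, testing a model may require a long sequence of coordinated actions, so the designer must also choose how long to keep a sample. Most of the theory concerns agents that commit to one sample for an episode or an effective horizon [Str00, ORV13, LLOH16].

The agent that never commits has its own justification. Its action distribution is the posterior distribution of the optimal action. It is therefore the log-loss-optimal predictor of an informed expert's next action, when earlier actions are treated as interventions [OB10, O+21].

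**Motivating Prior Work.** Ortega and Braun [OB10] studied this policy as the *Bayesian control rule*. Their convergence theorem needs a finite class, an ergodicity-like condition on the posterior, and a consistency condition between environments. Kim [Kim17] obtained fast rates for finite classes of MDPs in which every state–action pair distinguishes the models. Without such assumptions, a well-known chain example shows that resampling at every step can delay learning for a time exponential in the length of the chain [RVK+18, §7.5]. That example does not tell us whether the rule always learns, or how its regret grows.

Leike et al. [LLOH16] considered arbitrary countable classes of history-dependent environments. They proved that Thompson sampling with commitment is asymptotically optimal in mean. They also showed that it is not *strongly* asymptotically optimal: its value need not converge almost surely. They conjectured (§3.3) that resampling at every step achieves strong asymptotic optimality "with strong assumptions on the discount function." Cohen, Catt and Hutter [CCH19] later achieved this property for bounded effective horizons with a different agent, which explores explicitly according to information gain.

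**Our Main Contributions.** We address the following question.

<p align="center"><i>When does Thompson sampling learn to act optimally without committing to its samples, and how quickly?</i></p>

*Environment-Wise Convergence.* Theorem 1 proves the conjecture for every countable class and every discount function with bounded effective horizon. It needs no assumption on the dynamics. Theorem 2 shows that every other discount function admits a counterexample with two deterministic environments.

*Exact Average-Case Rate.* Theorem 3 gives a finite-time bound for every countable class under geometric discounting. Theorem 4 matches it for classes of $N$ environments, up to a factor depending only on $\gamma$.

*Episodic MDPs.* Theorems 5 and 6 identify $1-1/H$ as the worst-case regret exponent in tabular MDPs with arbitrary priors.

To our knowledge, these are the first regret upper bounds for the rule in reinforcement learning without identifiability or ergodicity assumptions.

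We use several established techniques. The probability-matching identity and the confidence-set argument come from [ORV13, RV14]. Liu and Li [LL16] used the inverse posterior martingale to analyze Thompson sampling in bandits. Changes of measure that pay for each exploratory action appear in the analysis of $\varepsilon$-greedy [DMM+22]. The difficulty here is that the exploration probability has no fixed lower bound. It is a posterior weight, and it changes along the very trajectory whose probability we need to control.

## 2 Notations and Preliminaries

Logarithms are natural unless a base is shown, and $\mathrm{TV}$ denotes total variation distance.

**Environments and policies.** Let $\mathcal A$ and $\mathcal X$ be finite sets of actions and percepts. Each percept $x$ carries a reward $r(x)\in[0,1]$. The history before round $t$ is $h_t=a_1x_1\cdots a_{t-1}x_{t-1}$. An environment is a kernel $\nu(x\mid h,a)$ and a policy is a kernel $\sigma(a\mid h)$, both defined at all histories. They induce a law $\nu^\sigma$ with expectation $\mathbb E^\sigma_\nu$. We write $\mathrm{TV}_k(\mu^\sigma,\nu^{\sigma'}\mid h)$ for the distance between the two laws of the next $k$ rounds, started at $h$.

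**Values.** Fix discounts $\gamma_t\ge0$ with $0<\Gamma_t:=\sum_{s\ge t}\gamma_s<\infty$ for all $t$. Set
$$V^\sigma_\nu(h_t):=\frac1{\Gamma_t}\,\mathbb E^\sigma_\nu\Big[\sum_{s\ge t}\gamma_sr(x_s)\,\Big|\,h_t\Big]\in[0,1].$$
The discount has *bounded effective horizon* if
$$c_k:=\sup_t\Gamma_{t+k}/\Gamma_t\longrightarrow0\qquad(k\to\infty).$$
Geometric discounting, $\gamma_t=\gamma^t$, has $c_k=\gamma^k$.

For each $\nu$, fix any deterministic policy $\pi_\nu$ that is optimal at every history. Such a policy exists [LH14]. Let $V^*_\nu$ and $Q^*_\nu$ be the optimal values, and put $\Delta_\nu(h,a):=V^*_\nu(h)-Q^*_\nu(h,a)\in[0,1]$. Iterating the Bellman equation gives
$$(V^*_\mu-V^\sigma_\mu)(h_t)=\mathbb E^\sigma_\mu\Big[\sum_{s=t}^{t+k-1}\frac{\Gamma_s}{\Gamma_t}\Delta_\mu(h_s,a_s)+\frac{\Gamma_{t+k}}{\Gamma_t}(V^*_\mu-V^\sigma_\mu)(h_{t+k})\,\Big|\,h_t\Big].\tag{1}$$
Since $Q^*_\mu(h,\pi_\nu(h))\ge V^{\pi_\nu}_\mu(h)$, we also have
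$$\Delta_\mu(h,\pi_\nu(h))\le V^*_\mu(h)-V^{\pi_\nu}_\mu(h).\tag{2}$$

**The mixture and the rule.** Let $\mathcal M$ be a countable class with prior weights $w_\nu>0$ summing to one. Define
$$\nu(h_t):=\prod_{s<t}\nu(x_s\mid h_s,a_s),\qquad \xi(h):=\sum_\nu w_\nu\nu(h),\qquad w(\nu\mid h):=\frac{w_\nu\nu(h)}{\xi(h)},$$
with $w(\cdot\mid h):=w$ if $\xi(h)=0$. The mixture environment is $\xi(x\mid h,a):=\sum_\nu w(\nu\mid h)\nu(x\mid h,a)$. When $\xi(h)>0$, it satisfies $V^\sigma_\xi(h)=\sum_\nu w(\nu\mid h)V^\sigma_\nu(h)$. Thompson sampling with resampling at every step is the policy
$$\pi(a\mid h):=\sum_{\nu\in\mathcal M}w(\nu\mid h)\,\mathbf 1\{\pi_\nu(h)=a\}.$$
In particular, $\pi(\pi_\mu(h)\mid h)\ge w(\mu\mid h)$.

**Lemma 1 (Standard facts).** *Fix $\mu\in\mathcal M$ and any policy $\sigma$.*

*(a) For $B\subseteq\mathcal M$, the ratio $w(B\mid h_t)/w(\mu\mid h_t)$ is a nonnegative supermartingale under $\mu^\sigma$, started at any $h$ with $\mu(h)>0$. This includes $Z_t:=1/w(\mu\mid h_t)$.*

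*(b) $\sum_t\mathbb E^\sigma_\mu\,\mathrm{TV}\big(\mu(\cdot\mid h_t,a_t),\xi(\cdot\mid h_t,a_t)\big)^2\le\frac12\ln(1/w_\mu)$.*

*(c) If uniformly bounded random variables $X_t$ tend to $0$ almost surely, then $\mathbb E[X_t\mid h_t]\to0$ almost surely.*

Part (a) follows from $\sum_{x:\mu(x\mid h,a)>0}\nu(x\mid h,a)\le1$. Part (b) is Solomonoff's bound [Hut05], obtained from Pinsker's inequality, the chain rule and $\xi\ge w_\mu\mu$. Part (c) is dominated convergence for conditional expectations [BD62]. We also use Ville's inequality: a nonnegative supermartingale started at $z$ ever reaches $b$ with probability at most $z/b$.

## 3 Resampling at Every Step: Environment-Wise Guarantee

### 3.1 Bounded Horizon: Almost Sure Convergence

We state the result for any policy that asymptotically agrees with $\pi$ on its own trajectory. The case $\rho=\pi$ is the conjecture of [LLOH16].

**Theorem 1 (Strong asymptotic optimality).** *Suppose the effective horizon is bounded. Let $\mu\in\mathcal M$, and let $\rho$ be a policy with $\mathrm{TV}(\rho(\cdot\mid h_t),\pi(\cdot\mid h_t))\to0$ almost surely under $\mu^\rho$. Then*
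$$V^*_\mu(h_t)-V^\rho_\mu(h_t)\longrightarrow0\qquad\mu^\rho\text{-almost surely}.$$

The proof is in Appendix A. An environment that keeps positive posterior weight must eventually agree with the truth on the agent's own trajectory. The next lemma extends this agreement to the optimal policies of both environments.

**Lemma 2 (Transfer to an optimal policy).** *If $\mu\in\mathcal M$ and $\mu(h)>0$, then for every environment $\nu$, every $k\ge1$ and every $y\in(0,1)$,*
$$\mathrm{TV}_k(\mu^{\pi_\mu},\nu^{\pi_\mu}\mid h)\le\frac{y}{w(\mu\mid h)}+y^{-k}\,\mathrm{TV}_k(\mu^\pi,\nu^\pi\mid h).$$

**Implication: Policies learned by log-loss minimization.** Draw $\theta\sim w$, let a learned policy $\rho$ act in $\theta$, and score $\rho(\cdot\mid h_t)$ by its log-loss on the label $\pi_\theta(h_t)$. Given $h_t$, this label has law $\pi(\cdot\mid h_t)$. The total excess log-loss is therefore
$$\eta:=\sum_\nu w_\nu\sum_t\mathbb E^\rho_\nu\,\mathrm{KL}\big(\pi(\cdot\mid h_t)\,\|\,\rho(\cdot\mid h_t)\big).$$
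We apply the domination step that Li and Teng [LT26] use for passive prediction. Keeping only the term $\nu=\mu$ and using Pinsker's inequality gives
$$\sum_t\mathbb E^\rho_\mu\,\mathrm{TV}\big(\rho(\cdot\mid h_t),\pi(\cdot\mid h_t)\big)^2\le\frac{\eta}{2w_\mu}.$$
So if $\eta<\infty$ and the effective horizon is bounded, $\rho$ is strongly asymptotically optimal in every $\mu\in\mathcal M$.

### 3.2 Unbounded Horizon: A Matching Impossibility

**Theorem 2 (Necessity of a bounded horizon).** *If the effective horizon is not bounded, there are two deterministic environments $\mu,\nu$ and optimal policies for them such that, under the uniform prior,*
$$\limsup_t\ \mathbb E^\pi_\mu\big[V^*_\mu(h_t)-V^\pi_\mu(h_t)\big]\ge5/16.$$

The proof is in Appendix B. Thus even convergence in mean fails outside the range of Theorem 1.

## 4 Resampling at Every Step: Average-Case Analysis

In this section $\gamma_t=\gamma^t$ with $\gamma\in(0,1)$. Define the regret and the Bayesian regret by
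$$R_T(\mu):=\sum_{t=1}^T\mathbb E^\pi_\mu\big[V^*_\mu(h_t)-V^\pi_\mu(h_t)\big],\qquad \mathrm{BR}_T:=\sum_\mu w_\mu R_T(\mu),$$
and put
$$\lambda:=\ln(1/\gamma),\qquad\varphi(T):=\exp\big(-2\sqrt{\lambda\ln T}\big).$$

### 4.1 Regret: Upper Bound

**Theorem 3 (Finite-time upper bound).** *For every countable class, every prior, and every $T$ with $\sqrt{\lambda\ln T}\ge1+2\lambda$,*
$$\mathrm{BR}_T\le\frac{4T}{\gamma^5(1-\gamma)^2}\sum_{\nu\in\mathcal M}\min\{w_\nu,\varphi(T)\}.$$

The sum tends to zero for every prior, and it is at most $N\varphi(T)$ when $|\mathcal M|=N$. An environment-wise bound follows from $R_T(\mu)\le\mathrm{BR}_T/w_\mu$.

The proof, in Appendix C, first reduces regret to the error of $\xi$ in predicting the value of the true optimal policy. Define
$$D_\mu(h):=V^{\pi_\mu}_\mu(h)-V^{\pi_\mu}_\xi(h).$$

**Lemma 3 (Reduction to prediction).** *For every $t$,*
$$G_t:=\sum_\mu w_\mu\mathbb E^\pi_\mu\,\Delta_\mu(h_t,a_t)\le\sum_\mu w_\mu\mathbb E^\pi_\mu\,D_\mu(h_t).$$

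Solomonoff's bound controls errors only along $\pi$. We transfer it to $\pi_\mu$ until the product of the posterior weights of $\mu$ falls below $e^{-\ell}$. If this happens late, discounting makes the remainder small. If it happens early, the supermartingale $Z$ must have been large on average. Balancing the two cases gives the main estimate.

**Lemma 4 (Prediction along the optimal policy).** *For every $\mu\in\mathcal M$, every set $I$ of $T$ rounds, and every $\ell\ge1/\lambda$,*
$$\frac1T\sum_{t\in I}\mathbb E^\pi_\mu D_\mu(h_t)\le\frac1{1-\gamma}\sqrt{\frac{e^\ell\ln(1/w_\mu)}{2T}}+\frac{e^{1-2\sqrt{\lambda\ell}}}{\gamma\,w_\mu}.$$

### 4.2 Regret: Tight Lower Bound

**Theorem 4 (Tightness).** *Fix $\gamma\in(0,1)$. The following hold for every choice of optimal policies.*

*(a) For every $N\ge2$ and all sufficiently large $T$, some class of $N$ environments with $N$ actions and some prior satisfy*
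$$\mathrm{BR}_T\ge\frac{\gamma^2}{64}\,NT\varphi(T).$$

*(b) There is a fixed class $\{\mu,\nu\}$ with two actions such that, under the uniform prior, $R_T(\mu)=\Omega\big(T\varphi(T)/\ln T\big)$.*

**Lock construction.** Suppose the true environment has posterior weight $z$ and pays a prize after $k$ consecutive uses of an action that no other environment recommends. The rule completes this sequence at rate about $z^k$. If $z$ is somewhat below $T^{-1/k}$, it is likely to miss the prize for $T$ rounds. The prize has discounted value about $\gamma^k$, so this environment contributes about $T\gamma^kT^{-1/k}$ to the Bayesian regret. Maximizing over $k$ gives $T\varphi(T)$. Appendix D contains the proof.

**Remark 1.** The slow rate is a property of the rule. For finite classes, other agents make only $\mathrm{poly}(N,1/\varepsilon,1/(1-\gamma))$ many $\varepsilon$-suboptimal steps with high probability [LHS13].

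## 5 Episodic MDPs with Arbitrary Priors

Consider $n$ episodes of an MDP with $H$ layers, at most $S$ states per layer, $A$ actions, rewards in $\{0,1\}$, and a fixed initial state. The unknown model $\theta$ specifies the joint law of the reward and next state for each layer, state and action. It is drawn from an arbitrary prior $w$, which may be continuous and correlated.

Fix a measurable choice of deterministic Markov policies $\pi_\theta$ that are optimal at every state. At each step the rule draws a model from the posterior given all data so far and takes its optimal action. Let $\mathrm{BR}^{\rm ep}_n$ be the expected difference between the total optimal value and the total reward collected.

**Theorem 5 (Episodic upper bound).** *Let $H\ge3$ and $\Lambda:=10\big(S+\ln(nHSA)\big)(1+\ln n)$. For every prior,*
$$\mathrm{BR}^{\rm ep}_n\le4H^4SA\,\Lambda^{1/H}\,n^{1-1/H}.$$

**Theorem 6 (Episodic lower bound).** *For all $H\ge3$, $S\ge2$, $A\ge3$ and $n\ge1$, there is a prior such that, for every choice of optimal policies,*
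$$\mathrm{BR}^{\rm ep}_n\ge\frac1{32}\min\Big\{n,\ \min\{S,2^{\sqrt H}\}\,n^{1-1/H}\Big\}.$$

The proofs are in Appendices E and F. With a continuous prior, the true model has no posterior mass. We instead track the smallest probability that the rule has so far assigned to the correct action. This quantity crosses each threshold at most once in the agent's lifetime, which lets us control it on trajectories that the agent rarely follows.

**Implication: The value of commitment.** Drawing one sample per episode gives Bayesian regret $\widetilde O(\sqrt n)$ for fixed $S,A,H$ [ORV13]. Theorem 6 separates the two algorithms at every $H\ge3$. The distinction matters for pretrained action predictors. Lee et al. [LXP+23] recover episodic posterior sampling by conditioning the predictor on earlier optimal actions in the trajectory. A perfect predictor of the posterior marginal of the optimal action has the slower worst-case rate above.

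## 6 Conclusion

Thompson sampling with resampling at every step is strongly asymptotically optimal in all countable classes exactly when the effective horizon is bounded. Its worst-case Bayesian regret has order $NT\varphi(T)$ under geometric discounting, and exponent $1-1/H$ in episodic MDPs. We have not determined the optimal dependence on $1-\gamma$ in Theorem 3, or the optimal joint dependence on $S$, $A$ and $H$ in Theorem 5.

## Appendix A. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Consider the $k$-round continuations $z$ of $h$ that have positive probability under $\mu^{\pi_\mu}$. Call $z$ *good* if the posterior weight of $\mu$ is at least $y$ at each of its $k$ decision points. By Lemma 1(a) and Ville's inequality, the other continuations have total $\mu^{\pi_\mu}$-probability at most $y/w(\mu\mid h)$.

For good $z$, let $W(z)\ge y^k$ be the product of the probabilities that $\pi$ gives to its actions. This factor does not depend on the environment, so
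$$\mu^\pi(z\mid h)-\nu^\pi(z\mid h)=W(z)\big(\mu^{\pi_\mu}(z\mid h)-\nu^{\pi_\mu}(z\mid h)\big).$$
The claim follows from $\mathrm{TV}(P,Q)=\sum_z(P(z)-Q(z))_+$. ∎

**Proof of Theorem 1.** All limits are almost sure under $\mu^\rho$. Write $w_t:=w(\cdot\mid h_t)$ and $d_t:=\mathrm{TV}(\rho(\cdot\mid h_t),\pi(\cdot\mid h_t))$.

*Step 1: A single competitor.* Fix $\nu\in\mathcal M$. We show that
$$w_t(\nu)\,\Delta_\mu(h_t,\pi_\nu(h_t))\to0.\tag{3}$$
By Lemma 1(a), both $L_t:=w_t(\nu)/w_t(\mu)$ and $1/w_t(\mu)$ have finite limits. On $\{L_\infty=0\}$, (3) follows from $w_t(\nu)\le L_t$. On $\{L_\infty>0\}$, both $w_t(\mu)$ and $w_t(\nu)$ have positive limits.

Fix $k$ and let $v_t:=\mathrm{TV}_k(\mu^\rho,\nu^\rho\mid h_t)$. When $L_t>0$, the likelihood ratio of the next $k$ rounds is $L_{t+k}/L_t$. Hence
$$\frac{L_t}{1+L_t}\,v_t=\mathbb E^\rho_\mu\Big[\frac{(L_t-L_{t+k})_+}{1+L_t}\,\Big|\,h_t\Big].$$
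The right side tends to zero by Lemma 1(c), so $v_t\to0$ on $\{L_\infty>0\}$. The same lemma gives
$$u_t:=\mathbb E^\rho_\mu\Big[\sum_{i<k}d_{t+i}\,\Big|\,h_t\Big]\to0.$$
Coupling the actions of $\rho$ and $\pi$ step by step gives $\mathrm{TV}_k(\mu^\rho,\mu^\pi\mid h_t)\le u_t$ and
$$\mathrm{TV}_k(\nu^\rho,\nu^\pi\mid h_t)\le\mathbb E^\rho_\nu\Big[\sum_{i<k}d_{t+i}\,\Big|\,h_t\Big]\le u_t+kv_t.$$
By the triangle inequality, $\mathrm{TV}_k(\mu^\pi,\nu^\pi\mid h_t)\to0$ on $\{L_\infty>0\}$.

On this event, apply Lemma 2 to $(\mu,\nu)$ and to $(\nu,\mu)$. Letting $t\to\infty$ and then $y\to0$ yields $\mathrm{TV}_k(\mu^\sigma,\nu^\sigma\mid h_t)\to0$ for $\sigma\in\{\pi_\mu,\pi_\nu\}$. Truncating the values after $k$ rounds gives
$$|V^\sigma_\mu(h_t)-V^\sigma_\nu(h_t)|\le\mathrm{TV}_k(\mu^\sigma,\nu^\sigma\mid h_t)+c_k.$$
By (2) and $V^{\pi_\nu}_\nu\ge V^{\pi_\mu}_\nu$,
$$\Delta_\mu(h_t,\pi_\nu(h_t))\le(V^{\pi_\mu}_\mu-V^{\pi_\mu}_\nu)(h_t)+(V^{\pi_\nu}_\nu-V^{\pi_\nu}_\mu)(h_t).$$
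The limit superior is thus at most $2c_k$. Letting $k\to\infty$ proves (3).

*Step 2: The whole class.* Let finite sets $F_m$ increase to $\mathcal M$. The variables $Y_m:=\sup_tw_t(\mathcal M\setminus F_m)$ decrease in $m$. Lemma 1(a) and Ville's inequality give
$$\Pr(Y_m>y)\le\frac{w(\mathcal M\setminus F_m)}{y\,w_\mu},$$
so $Y_m\to0$. Now
$$g_t:=\sum_a\rho(a\mid h_t)\Delta_\mu(h_t,a)\le d_t+Y_m+\sum_{\nu\in F_m}w_t(\nu)\Delta_\mu(h_t,\pi_\nu(h_t)).$$
By (3), letting $t\to\infty$ and then $m\to\infty$ shows that $g_t\to0$.

*Step 3: Values.* By (1),
$$0\le(V^*_\mu-V^\rho_\mu)(h_t)\le\mathbb E^\rho_\mu\Big[\sum_{i<k}g_{t+i}\,\Big|\,h_t\Big]+c_k.$$
Apply Lemma 1(c) and then let $k\to\infty$. ∎

## Appendix B. Proof of Theorem 2

The sequence $c_k$ is nonincreasing and satisfies $c_{k+l}\le c_kc_l$. Since it does not tend to zero, $c_k=1$ for all $k$.

For every $k$, there are arbitrarily large $t$ with $\Gamma_{t+k}/\Gamma_t\ge7/8$. Indeed, given $t_0$, choose $k'\ge k$ with $\Gamma_{t+k'}/\Gamma_t<7/8$ for all $t\le t_0$, and use $c_{k'}=1$. We can therefore choose disjoint intervals $I_m=\{t_m,\dots,t_m+m+2\}$, for $m\ge1$, with
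$$\Gamma_{t_m+m+3}/\Gamma_{t_m}\ge7/8.$$

In $\nu$, action $0$ pays $1/2$ and action $1$ pays $0$. Take $\pi_\nu\equiv0$. The environment $\mu$ agrees with $\nu$ until the agent plays $1$ throughout some $I_m$. From the last round of that interval onward, $\mu$ always pays $1$. Thus $V^*_\mu(h_{t_m})\ge7/8$ for every $h_{t_m}$.

Until reward $1$ appears, the posterior is uniform, so $\pi$ plays $1$ with probability at most $1/2$. Reward $1$ therefore ever appears with probability at most $\sum_m2^{-(m+3)}=1/8$. The expected reward in each round is at most $1/2+1/16$. Hence $\mathbb E^\pi_\mu V^\pi_\mu(h_{t_m})\le9/16$ for every $m$. ∎

## Appendix C. Proofs of Lemmas 3 and 4 and Theorem 3

**Proof of Lemma 3.** Given $h_t=h$, the true environment and the sampled environment are independent with law $w(\cdot\mid h)$. By (2), the conditional expected gap is at most
$$\sum_{\mu,\nu}w(\mu\mid h)w(\nu\mid h)\big[V^*_\mu(h)-V^{\pi_\nu}_\mu(h)\big]=\sum_\nu w(\nu\mid h)\big[V^*_\nu(h)-V^{\pi_\nu}_\xi(h)\big].$$
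Average over $h$, using $\xi^\pi(h)\,w(\nu\mid h)=w_\nu\,\nu^\pi(h)$. ∎

**Proof of Lemma 4.** Put
$$\delta_\mu(h):=\mathrm{TV}\big(\mu(\cdot\mid h,\pi_\mu(h)),\ \xi(\cdot\mid h,\pi_\mu(h))\big).$$
With $a=\pi_\mu(h)$, the function $x\mapsto(1-\gamma)r(x)+\gamma V^{\pi_\mu}_\xi(hax)$ takes values in $[0,1]$. Subtracting the Bellman equations for $\mu$ and $\xi$ therefore gives
$$D_\mu(h)\le\delta_\mu(h)+\gamma\sum_x\mu(x\mid h,a)\,D_\mu(hax).\tag{4}$$

Fix $t$. Let $\mathbb E^t$ denote expectation in $\mu$ when the agent follows $\pi$ before round $t$ and $\pi_\mu$ from round $t$ on. Define
$$W_k:=\prod_{i=0}^{k-1}w(\mu\mid h_{t+i}),\qquad\kappa:=\inf\{k\ge1:W_k<e^{-\ell}\}.$$
The event $\{\kappa=k\}$ is determined by $h_{t+k-1}$. Iterate (4) while $k<\kappa$, and use $D_\mu\le1$ at $k=\kappa$. With $\gamma^\infty:=0$, this gives
$$\mathbb E^\pi_\mu D_\mu(h_t)\le\sum_{k\ge1}\gamma^{k-1}\,\mathbb E^t\big[\delta_\mu(h_{t+k-1})\mathbf 1\{k<\kappa\}\big]+\mathbb E^t\gamma^{\kappa-1}.\tag{5}$$

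*The first term.* Along a path generated by $\pi_\mu$, the product of the probabilities that $\pi$ gives to $a_t,\dots,a_{t+k-1}$ is at least $W_k$. On $\{k<\kappa\}$, this is at least $e^{-\ell}$. With $s=t+k-1$, it follows that
$$\mathbb E^t\big[\delta_\mu(h_s)^2\mathbf 1\{k<\kappa\}\big]\le e^\ell\,\mathbb E^\pi_\mu\,\mathrm{TV}\big(\mu(\cdot\mid h_s,a_s),\xi(\cdot\mid h_s,a_s)\big)^2.$$
For fixed $k$, sum over $t\in I$. Lemma 1(b) and the Cauchy–Schwarz inequality give
$$\frac1T\sum_{t\in I}\mathbb E^t\big[\delta_\mu(h_{t+k-1})\mathbf 1\{k<\kappa\}\big]\le\sqrt{\frac{e^\ell\ln(1/w_\mu)}{2T}}.$$
Summing against $\gamma^{k-1}$ yields the first term of the lemma.

*The second term.* On $\{\kappa=k\}$, the AM–GM inequality gives
$$\frac1k\sum_{i<k}Z_{t+i}\ge W_k^{-1/k}>e^{\ell/k},\qquad\text{so}\qquad\gamma^\kappa\le\frac{e^{-\lambda k-\ell/k}}k\sum_{i<k}Z_{t+i}.$$
Set $u:=\sqrt{\lambda\ell}\ge1$, $k_*:=\sqrt{\ell/\lambda}$ and $y:=k/k_*$. Then
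$$\lambda k+\ell/k=u(y+1/y)\ge2u+(y+1/y-2).$$
Since $e^{-1/y}/y\le1/e$, we get
$$\frac{e^{-\lambda k-\ell/k}}k\le\frac{e^{1-2u}\,e^{-k/k_*}}{k_*}.$$
Each index $i<k$ satisfies $i+1\le k$. Hence, whatever the value of $\kappa$,
$$\gamma^\kappa\le e^{1-2u}\sum_{i\ge0}\frac{e^{-(i+1)/k_*}}{k_*}\,Z_{t+i}.$$
The coefficients in this sum add up to at most $\int_0^\infty e^{-y}\,dy=1$. Lemma 1(a), applied to the switching policy, gives $\mathbb E^tZ_{t+i}\le1/w_\mu$. Thus $\mathbb E^t\gamma^{\kappa-1}\le e^{1-2u}/(\gamma w_\mu)$. Substituting into (5) completes the proof. ∎

**Proof of Theorem 3.** Choose $\sqrt\ell=\sqrt{\ln T}-2\sqrt\lambda$. The assumption on $T$ gives $\sqrt{\lambda\ell}\ge1$, and direct substitution gives
$$e^{-2\sqrt{\lambda\ell}}=\gamma^{-4}\varphi(T),\qquad\sqrt{e^\ell/T}=\gamma^{-2}\varphi(T).$$
Use Lemma 4 together with $\sqrt{\ln(1/w_\mu)}\le1/w_\mu$ and $D_\mu\le1$. For every set $I$ of $T$ rounds,
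$$\frac{w_\mu}T\sum_{t\in I}\mathbb E^\pi_\mu D_\mu(h_t)\le\min\Big\{w_\mu,\ \frac{(1+e)\varphi(T)}{\gamma^5(1-\gamma)}\Big\}\le\frac{4\min\{w_\mu,\varphi(T)\}}{\gamma^5(1-\gamma)}.$$
Letting $k\to\infty$ in (1) gives
$$\mathrm{BR}_T=\sum_{i\ge0}\gamma^i\sum_{t=i+1}^{i+T}G_t.$$
Apply Lemma 3 and the preceding bound to each inner sum. ∎

## Appendix D. Proof of Theorem 4

**The lock of depth $k$.** The actions are $0,\dots,N-1$. The percepts are $0,1,\star$, with rewards $0,1,1$.

In $\nu_0$, action $0$ produces percept $1$ with probability $\gamma^k/4$ and percept $0$ otherwise. Every other action produces $0$. For $i\ge1$, the environment $\nu_i$ agrees with $\nu_0$ until action $i$ is played for the $k$-th consecutive time. From that round onward it produces $\star$.

**Lemma 5.** *Give these environments prior weights $w_0,\dots,w_{N-1}$, and let $i\ge1$. If $T\ge1/(1-\gamma)$ and $w_i/w_0\le\gamma(8T)^{-1/k}$, then $R_T(\nu_i)\ge T\gamma^k/2$.*

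*Proof.* Let $h$ be a history without $\star$ that is possible under $\nu_i$. Then $\nu_i(h)=\nu_0(h)$, so $w(\nu_i\mid h)\le z:=w_i/w_0$.

In every other environment consistent with $h$, action $i$ is strictly worse than action $0$. It has a smaller expected reward and the same effect on that environment's lock. Hence $\pi(i\mid h)\le z$.

By a union bound, $\star$ appears by round $s$ with probability at most $sz^k$. The expected reward in round $s$ is thus at most $\gamma^k/4+sz^k$. For $t\le T$,
$$\mathbb E^\pi_{\nu_i}V^\pi_{\nu_i}(h_t)\le\frac{\gamma^k}4+\Big(t+\frac\gamma{1-\gamma}\Big)z^k\le\frac{\gamma^k}4+2Tz^k\le\frac{\gamma^k}2.$$
Playing $i$ repeatedly shows that $V^*_{\nu_i}\ge\gamma^k$ at every history. ∎

**Proof of (a).** Take $k=\lceil\sqrt{(\ln T)/\lambda}\,\rceil$ and $w_i=\frac\gamma2(8T)^{-1/k}$ for $i\ge1$. These weights tend to zero as $T\to\infty$, so the remaining weight $w_0$ is at least $1/2$ for large $T$. Moreover,
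$$\gamma^k\ge\gamma\,e^{-\sqrt{\lambda\ln T}},\qquad(8T)^{-1/k}\ge\tfrac18e^{-\sqrt{\lambda\ln T}}.$$
Lemma 5 gives
$$\mathrm{BR}_T\ge(N-1)\,w_1\,\frac{T\gamma^k}2\ge\frac{\gamma^2}{32}(N-1)\,T\varphi(T)\ge\frac{\gamma^2}{64}NT\varphi(T).\qquad∎$$

**Proof of (b).** Both environments begin with a preamble that ignores the actions. They first emit $1^{k-1}0$ with probability $1/(k(k+1))$, for $k\ge1$. They then emit a flag. Under $\nu$ the flag is always $0$. Under $\mu$ it is $0$ with probability $\gamma^k$, and $1$ otherwise.

After the flag, $\nu$ and $\mu$ run fresh copies of $\nu_0$ and $\nu_1$, respectively, with depth $k$ and $N=2$. This pair does not depend on $T$.

Given $T$, let $k=\lceil\sqrt{\ln(8T)/\lambda}\,\rceil+1$ and $T'=T-k-1$. Under $\mu$, depth $k$ and flag $0$ occur with probability $\gamma^k/(k(k+1))$. The posterior odds of $\mu$ are then $\gamma^k$. This is at most $\gamma(8T')^{-1/k}$, because $k(k-1)\lambda\ge\ln(8T)$.

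For large $T$, Lemma 5 applies to the remaining $T'$ rounds. Value gaps are nonnegative, so
$$R_T(\mu)\ge\frac{T'\gamma^{2k}}{2k(k+1)}.$$
Finally, $T'\ge T/2$, $k^2=O(\ln T)$, and $\gamma^{2k}\ge\gamma^4e^{-2\sqrt{\lambda\ln8}}\,\varphi(T)$. ∎

## Appendix E. Proof of Theorem 5

Number the steps $t=1,\dots,nH$, and let $z_t$ be the current layer–state pair. Let $\mathbb P$ and $\mathbb E$ refer to drawing $\theta\sim w$ and running $\pi$. Let $\mathbb P^t$ and $\mathbb E^t$ refer to switching to $\pi_\theta$ from step $t$ to the end of its episode.

The posterior, the mixture and $\pi$ are the functions of the history defined in Section 2, with integrals in place of sums. There are finitely many histories, so those with $\xi(h)=0$ have probability zero under all these laws. Define
$$\delta_t:=\mathrm{TV}\big(\theta(\cdot\mid z_t,\pi_\theta(z_t)),\ \xi(\cdot\mid h_t,\pi_\theta(z_t))\big),$$
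$$p_t:=\pi(\pi_\theta(z_t)\mid h_t),\qquad q_t:=\min_{s\le t}p_s,\qquad K:=HSA.$$

**Step 1: Reduction to prediction.** Use undiscounted values for the remainder of the current episode. The Bellman equation gives $\mathrm{BR}^{\rm ep}_n=\sum_t\mathbb E\,\Delta_\theta(z_t,a_t)$. The proof of Lemma 3 gives $\mathbb E\,\Delta_\theta(z_t,a_t)\le\mathbb E\,D_\theta(h_t)$.

Values now lie in $[0,H]$, so (4) holds with $\delta$ multiplied by $H$ and $\gamma$ replaced by $1$. Also $D_\theta=0$ at the end of an episode. Let $I_j$ be the set of the $n$ steps in layer $j$. Iterating gives
$$\mathrm{BR}^{\rm ep}_n\le H\sum_{j=1}^H\ \sum_{i=0}^{H-j}\ \sum_{t\in I_j}\mathbb E^t\delta_{t+i}.\tag{6}$$

**Step 2: Error on the agent's own trajectory.** We claim that, for each layer $j$,
$$\sum_{t\in I_j}\mathbb E\,\delta_t^2\le SA\Lambda\le K\Lambda.\tag{7}$$
Put $\beta:=S+\ln(nK)$. If $(z,a)$ has been visited $m\ge1$ times before step $t$, set $b_t(z,a):=\sqrt{\beta/m}$. Otherwise set $b_t(z,a):=1$. Let $C_t$ be the set of models within distance $b_t(z,a)$ of the empirical outcome distribution at every visited pair.

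Given $\theta$, the successive outcomes at each pair can be generated in advance as an i.i.d. sequence on at most $2S$ symbols. Apply Hoeffding's inequality and a union bound over subsets of symbols, pairs and counts. This gives
$$\mathbb P(\theta\notin C_t)\le nK\,4^Se^{-2\beta}\le1/n.$$

Let $\theta'$ be a posterior draw, independent of $\theta$ given $h_t$. The pair $(\theta',h_t)$ has the same law as $(\theta,h_t)$, so the same bound holds for $\theta'$. By Jensen's inequality and the triangle inequality,
$$\mathbb E\,\delta_t^2\le\mathbb E\,\mathrm{TV}\big(\theta(\cdot\mid z_t,\pi_\theta(z_t)),\theta'(\cdot\mid z_t,\pi_\theta(z_t))\big)^2\le4\,\mathbb E\,b_t(z_t,\pi_\theta(z_t))^2+\frac2n.$$
Given $h_t$, the actions $\pi_\theta(z_t)$ and $a_t$ have the same law. On every trajectory,
$$\sum_{t\in I_j}b_t(z_t,a_t)^2\le SA\big(1+\beta(1+\ln n)\big).$$
Combining these facts proves (7).

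**Step 3: The correct action is rarely unlikely.** For $y\in(0,1]$, let $\tau$ be the first step with $p_\tau<y$, and put $\tau=\infty$ if there is none. We claim that
$$\mathbb P(\tau<\infty)\le Ky.\tag{8}$$
For a pair $(z,a)$, let $B:=\{\theta:\pi_\theta(z)=a\}$, and let $\sigma$ be the first step with $w(B\mid h_\sigma)<y$. Since $\sigma$ is a stopping time for the observed history,
$$\mathbb P(\theta\in B,\ \sigma<\infty)=\mathbb E\big[w(B\mid h_\sigma)\mathbf 1\{\sigma<\infty\}\big]\le y.$$
If $\tau<\infty$, this event occurs for the pair $(z_\tau,\pi_\theta(z_\tau))$. A union bound over the at most $K$ pairs proves (8).

**Step 4: Change of measure.** Suppose $t$ and $t+i$ lie in the same episode. For every nonnegative function $F$ of $(\theta,h_{t+i})$,
$$\mathbb E^t\Big[F\prod_{s=t}^{t+i-1}p_s\Big]\le\mathbb E F.\tag{9}$$
Indeed, the left side is the contribution to $\mathbb EF$ of the paths that follow $\pi_\theta$ in steps $t,\dots,t+i-1$.

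Fix $j$ and $i$ as in (6), so that $i\le H-1$. Let $\mathbb Q$ choose $t$ uniformly from $I_j$ and then sample from $\mathbb P^t$. Write $q:=q_{t+i}$ and $\delta:=\delta_{t+i}$, and put $\varepsilon:=(\Lambda/n)^{1/H}$. We may assume $\varepsilon<1$, since otherwise the theorem follows from $\mathrm{BR}^{\rm ep}_n\le Hn$. By (7) and (9),
$$\mathbb E_{\mathbb Q}\big[\delta^2q^{H-1}\big]\le K\varepsilon^H.\tag{10}$$

The event $\{\tau\le t\}$ has the same probability under $\mathbb P^t$ and $\mathbb P$. On $\{\tau=t+l\}$, every earlier $p_s$ is at least $y$. Hence (9) gives
$$\mathbb Q(q<y)\le\mathbb P(\tau<\infty)+\frac{y^{-(H-1)}}n\sum_{t\in I_j}\sum_{l=1}^i\mathbb P(\tau=t+l).$$
The steps $t+l$ in the double sum are distinct, so that sum is at most $\mathbb P(\tau<\infty)$. For $y\ge\varepsilon$, we have $y^{H-1}\ge\varepsilon^H\ge1/n$. By (8),
$$\mathbb Q(q<y)\le2Ky\qquad(\varepsilon\le y\le1).\tag{11}$$
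Since $H\ge3$, it follows that
$$\mathbb E_{\mathbb Q}\big[\max\{q,\varepsilon\}^{-(H-1)}\big]=1+(H-1)\int_\varepsilon^1y^{-H}\,\mathbb Q(q<y)\,dy\le4K\varepsilon^{2-H}.$$
Split according to whether $q<\varepsilon$. By (10), (11) and the Cauchy–Schwarz inequality,
$$\mathbb E_{\mathbb Q}\,\delta\le2K\varepsilon+\sqrt{K\varepsilon^H\cdot4K\varepsilon^{2-H}}=4K\varepsilon.$$
There are at most $H^2$ pairs $(j,i)$ in (6). Therefore $\mathrm{BR}^{\rm ep}_n\le4H^3Kn\varepsilon$, as claimed. ∎

## Appendix F. Proof of Theorem 6

Let $d:=\min\{\lfloor\log_2(S-1)\rfloor,\lfloor\sqrt H\rfloor\}$ and $M:=2^d$. Then $d\le H-1$, $M+1\le S$, and $M\ge\frac12\min\{S,2^{\sqrt H}\}$.

**The models.** All models have the same deterministic transitions. Layer $j$ contains a dead state and the words in $\{L,R\}^{\min\{j-1,d\}}$. The initial state is the empty word.

- Actions $L$ and $R$ append their letter if the current word is shorter than $d$. Otherwise they keep the word unchanged.
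- Every other action *quits*. In layer $j$, it pays a Bernoulli reward with mean $1/(4j)$ and leads to the dead state.
- The dead state is absorbing and pays nothing.

In the model $\nu_0$ there are no other rewards. For $u\in\{L,R\}^d$, the model $\nu_u$ also pays a prize of $1$ for playing $L$ or $R$ at state $u$ in layer $H$. Give each $\nu_u$ the prior weight
$$p:=\min\Big\{\frac1{2M},\ \frac{n^{-1/H}}4\Big\},$$
and give $\nu_0$ the remaining weight, which is at least $1/2$.

**The probability of the prize.** At any word, a model in which the prize is unreachable strictly prefers to quit at once. A model in which the prize is reachable strictly prefers to move toward it. Until the prize is first collected, the likelihood of each $\nu_u$ is either zero or equal to that of $\nu_0$. Its posterior weight is therefore at most $2p$.

Let $\nu_u$ be the true model. At a prefix of $u$ of length $i<d$, only $2^{d-i-1}$ models choose the letter leading toward $u$. At the word $u$ itself, only $\nu_u$ continues. The probability of first collecting the prize in a given episode is thus at most
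$$(2p)^H\,2^{d(d-1)/2}\le\frac{2^{-H}}n\cdot2^{H/2}\le\frac1{2n}.$$

**The regret.** The prize is collected within $n$ episodes with probability at most $1/2$. The expected reward in each episode is then at most $1/2+1/4$, whereas the optimal value is $1$. Averaging over the prior gives
$$\mathrm{BR}^{\rm ep}_n\ge\frac{Mpn}4=\min\Big\{\frac n8,\ \frac{Mn^{1-1/H}}{16}\Big\}.$$
The lower bound on $M$ completes the proof. ∎
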